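\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathtt{x}}
\newcommand{\y}{\mathtt{y}}
\newcommand{\z}{\mathtt{z}}
\newcommand{\w}{\mathtt{w}}
\newcommand{\SR}{\mathcal{S}\mathbb{R}}
\newcommand{\geT}{\geq_{\mathcal T}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\QM}{QM}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{ques}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[An averaging proof of the lifted matrix Positivstellensatz]
{An averaging proof of the matrix Positivstellensatz\\
with lifting polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

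\begin{abstract}
Containment between the projections of two sets defined by polynomial
matrix inequalities can be certified by the lifted matrix
Positivstellensatz of Klep and Nie. Their proof rests on a continuous
selection, the Stone--Weierstrass theorem, and the matrix
Positivstellensatz of Scherer and Hol. We give a short proof that uses
none of the three. We take a piecewise constant lift, complete a square,
and average against Bernstein polynomials. This one average produces both
the lifting polynomials and the certificate. The theorems of Putinar and
of Scherer and Hol come out as special cases.
\end{abstract}

\maketitle

\section{Introduction}

Many problems in optimization and control ask whether one set lies inside
another. For spectrahedra, the solution sets of linear matrix
inequalities, such an inclusion can often be certified by an algebraic
identity found through semidefinite programming \cite{HKM,KTT}. Projections of
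spectrahedra, or \emph{spectrahedrops}, are harder to compare, since their
descriptions involve extra variables. Certificates for the case where only
the smaller set is a projection appear in \cite{GN,Kel}.

Klep and Nie \cite{KN} allow extra variables on both sides. For symmetric
matrix polynomials $G(\x,\y)$ and $Q(\x,\z)$, put
\[
\begin{array}{rcl}
P_G&:=&\{x\in\R^n:\ \exists y\in\R^r,\ G(x,y)\succeq0\},\\[1mm]
P_Q&:=&\{x\in\R^n:\ \exists z\in\R^s,\ Q(x,z)\succeq0\}.
\end{array}
\]
The inclusion $P_G\subseteq P_Q$ follows from any identity
\begin{equation}\label{eq:cert}
Q(\x,p(\x))=V_0(\x,\y)^TV_0(\x,\y)
+\sum_{i=1}^{\ell}V_i(\x,\y)^TG(\x,\y)V_i(\x,\y)
\end{equation}
in which the $V_i$ are matrix polynomials and $p=(p_1,\ldots,p_s)$ is a
tuple of \emph{lifting polynomials}, depending on $\x$ alone. The main
theorem of \cite{KN} is a converse. Suppose that $G$ generates an
archimedean quadratic module, that $Q$ is linear in $\z$, and that every
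$x\in P_G$ admits some $z$ with $Q(x,z)\succ0$. Then an identity
\eqref{eq:cert} exists.

The proof in \cite{KN} has three stages. A continuous lift $x\mapsto z(x)$
is obtained from the perturbation theory of semidefinite programs. The
Stone--Weierstrass theorem replaces it by a polynomial lift $p$. The matrix
Positivstellensatz of Scherer and Hol \cite{SH} is then applied to
$Q(\x,p(\x))$. The first two stages amount to a theorem of Bliman
\cite{Bli}, who used Michael's selection theorem, and the first can be
shortened by the usual partition of unity argument. These variants still
need the last stage, which contains Putinar's theorem \cite{Put} and is the
deepest of the three. It is proved through a matrix version of P\'olya's
theorem \cite{SH,Hua}, or through separation and pure states \cite{KS10}.

\subsection*{Contributions}

We replace the three stages by one computation. The idea is that
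Bernstein's proof \cite{Ber} of the Weierstrass theorem remains valid when
``nonnegative'' is read as ``belongs to the quadratic module''. It
therefore produces certificates. Nor does it need a continuous lift: we
only want the average of the lift to be feasible, and do not care whether
it approximates anything. We obtain the following.

\begin{enumerate}[label={\rm(\Roman*)}]
\item The main theorem \cite[Theorem 3.1]{KN} is proved from scratch as
Theorem~\ref{thm:lin}. The tools are compactness, completing a square, and
the variance of the binomial distribution. No selection theorem,
approximation theorem, separation theorem or Positivstellensatz (P\'olya's
included) is used. The lifting polynomials are given by the formula
\eqref{eq:p}.

\item The version for sos-concave $Q$, \cite[Theorem 3.3]{KN}, follows from
the same computation and Jensen's inequality. This is
Theorem~\ref{thm:conc}.

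\item The application to spectrahedrops, \cite[Theorem 4.1]{KN}, is reduced
to Theorem~\ref{thm:lin} in Theorem~\ref{thm:drop}. For this application we
quote the same result of Klep and Schweighofer as \cite{KN} does.
\end{enumerate}

The separate ingredients are known. Running Bernstein's argument through
quadratic minorants is Korovkin's method \cite{Kor}. The penalty
$\lambda(1-\lambda)^{2\nu}$ is used in Schweighofer's proof of Putinar's
theorem \cite{Scw}, and in trace form for matrix constraints in
\cite{KM,SH}. Lemma~\ref{lem:ball} is standard; for the scalar case, and for
a short proof of Putinar's theorem based on the penalty, see Averkov
\cite{Ave}. De Klerk and Laurent \cite{dKL} derive certificates on the cube
from the Bernstein approximation of one fixed polynomial. What we believe
to be new is to average certificates of \emph{different} polynomials, one
for each grid point, so that the lift and its certificate arise together.

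Section~\ref{sc:pre} collects notation and the few identities we need.
Section~\ref{sc:main} contains the proofs of (I) and (II), with two
examples. Section~\ref{sc:drop} treats spectrahedrops, and
Section~\ref{sc:con} closes with some remarks.

\section{Preliminaries}\label{sc:pre}

\subsection{Notation}\label{ssec:not}

Let $\x=(\x_1,\ldots,\x_n)$, $\y=(\y_1,\ldots,\y_r)$ and
$\z=(\z_1,\ldots,\z_s)$ be tuples of variables, where $r=0$ and $s=0$ are
allowed. Put $\w:=(\x,\y)$, $m:=n+r$ and $|\w|^2:=\sum_i\w_i^2$. Points are
written $x,y,z,w$. The symmetric $t\times t$ matrices over $\R[\w]$ form
the space $\SR[\w]^{t\times t}$. Such a matrix is \emph{sos} if it equals
$V^TV$ for a possibly rectangular matrix polynomial $V$. For
$G\in\SR[\w]^{k\times k}$, let $S_G:=\{w\in\R^m:G(w)\succeq0\}$ and
\[
\QM_t(G):=\Big\{S+\sum_{i=1}^{\ell}V_i^TGV_i:\
S\in\SR[\w]^{t\times t}\text{ sos},\ \ell\geq 0,\
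V_i\in\R[\w]^{k\times t}\Big\}.
\]
The diagonal entries of an element of $\QM_t(G)$ lie in $\QM_1(G)$.
Conversely, if $g\in\QM_1(G)$ and $S$ is sos, then $gS\in\QM_t(G)$, since
$gS$ is a sum of terms $v^Tgv$ with row vectors $v$.

The quadratic module $\QM_t(G)$ is \emph{archimedean} if
\begin{equation}\label{eq:arch}
(R-|\w|^2)I\in\QM_t(G)\quad\text{for some }R>0.
\end{equation}
This is the classical condition, and it is the hypothesis of the theorem
from \cite{SH} that is invoked in \cite{KN}. The wording in \cite{KN} is
that $S_f$ is compact for some $f\in\QM_t(G)$. For scalar $f=gI$ this is
equivalent to \eqref{eq:arch}, because by Schm\"udgen's theorem \cite{Scm}
a polynomial that is positive on a compact set $\{g\geq0\}$ lies in
$\QM_1(g)$. The wording cannot be taken to allow arbitrary matrices $f$, as
the main theorem would then be false; see Example~\ref{ex:arch}.

\subsection{The quadratic module of the ball}

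Define the convex cone
\[
\cT_t:=\{S_0+(1-|\w|^2)S_1:\ S_0,S_1\in\SR[\w]^{t\times t}\text{ sos}\},
\]
and write $E\geT E'$ if $E-E'\in\cT_t$. Expanding a product shows that
$\cT_1\cT_t\subseteq\cT_t$. So inequalities $\geT$ may be added, and may be
multiplied by elements of $\cT_1$. Among these elements are $1\pm\w_i$,
since
\[
2(1\pm\w_i)=(1\pm\w_i)^2+\sum_{j\neq i}\w_j^2+(1-|\w|^2).
\]
For $E=\sum_\alpha E_\alpha\w^\alpha$, let $\|E\|$ be the sum of the
spectral norms of the coefficients $E_\alpha$.

\begin{lemma}\label{lem:ball}
Every $E\in\SR[\w]^{t\times t}$ satisfies $\|E\|\,I\geT E$.
\end{lemma}

\begin{proof}
It suffices to show that $I\pm E\in\cT_t$ when $E$ is a single term of norm
one. In degree zero, $I\pm E$ is a positive semidefinite constant matrix,
hence sos. Now induct on the degree, using
$2(I\pm\w_iE)=(1+\w_i)(I\pm E)+(1-\w_i)(I\mp E)$.
\end{proof}

\subsection{Bernstein polynomials}

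For an integer $N\geq1$, let $\Gamma_N:=\{-1+2j/N:j=0,\ldots,N\}$. To the
grid point $u\in\Gamma_N^m$ with coordinates $u_i=-1+2j_i/N$ we attach
\[
\beta_u(\w):=\prod_{i=1}^m\binom{N}{j_i}
\Big(\frac{1+\w_i}{2}\Big)^{j_i}\Big(\frac{1-\w_i}{2}\Big)^{N-j_i}
\ \in\ \cT_1 .
\]
For $w\in[-1,1]^m$, the numbers $\beta_u(w)$ form the distribution of a
random vector whose $i$th coordinate is the average of $N$ independent
signs with mean $w_i$. That coordinate has mean $w_i$ and variance
$(1-w_i^2)/N$. Hence the identities
\begin{equation}\label{eq:bern}
\sum_u\beta_u(\w)=1,\qquad
\sum_u\beta_u(\w)\,|\w-u|^2=\frac{m-|\w|^2}{N}
\end{equation}
hold on the cube, and therefore as polynomials. If
$u=(a,b)\in\Gamma_N^n\times\Gamma_N^r$, then
$\beta_u(\w)=\beta_a(\x)\beta_b(\y)$.

\section{Proof of the Lifted Matrix Positivstellensatz}\label{sc:main}

We begin with the main theorem, in which $Q$ is linear in $\z$. Linearity
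enters only in the last sentence of the proof, so the nonlinear case will
need little extra work.

\subsection{The linear case}

\begin{theorem}[{\cite[Theorem 3.1]{KN}}]\label{thm:lin}
Let $G\in\SR[\x,\y]^{k\times k}$ be such that $\QM_t(G)$ is archimedean,
and let
\[
Q(\x,\z)=Q_0(\x)+\z_1Q_1(\x)+\cdots+\z_sQ_s(\x),\qquad
Q_j\in\SR[\x]^{t\times t}.
\]
Suppose that every $x\in P_G$ admits some $z\in\R^s$ with $Q(x,z)\succ0$.
Then $Q(\x,p(\x))\in\QM_t(G)$ for some $p\in\R[\x]^s$.
\end{theorem}

\begin{proof}
Rescale the variables so that $R=1$ in \eqref{eq:arch}. Then
$\cT_t\subseteq\QM_t(G)$, and $S_G$ is a compact subset of $K:=[-1,1]^m$.
Multiply $G$ by a positive constant so that $G\preceq I$ on $K$.

\smallskip
\emph{Step 1: a piecewise constant lift.} We find $\eps>0$, a map
$\zeta:\R^n\to\R^s$ with finitely many values, and $h\in\QM_1(G)$ such that
\begin{equation}\label{eq:point}
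Q(a,\zeta(a))-h(a,b)I\succeq\eps I\qquad\text{for all }(a,b)\in K.
\end{equation}
The open sets $\{x:Q(x,z)\succ2\eta I\}$, with $z\in\R^s$ and $\eta>0$,
cover the compact set $P_G$. Take a finite subcover. Let $U$ be its union
and $\eps>0$ a lower bound for its $\eta$'s. For $a\in U$, let $\zeta(a)$
be the $z$ of one of its members containing $a$, so that
$Q(a,\zeta(a))\succeq2\eps I$. Put $\zeta:=0$ outside $U$.

The compact set $K':=\{(a,b)\in K:a\notin U\}$ misses $S_G$. So there is
$c>0$ such that $G$ has an eigenvalue $\leq-c$ at every point of $K'$. For
an integer $\nu\geq1$, let
\[
h:=\tr\big((I-G)^\nu\,G\,(I-G)^\nu\big)\in\QM_1(G).
\]
Its value at a point is the sum of $\lambda(1-\lambda)^{2\nu}$ over the $k$
eigenvalues $\lambda$ of $G$. On $K$ each summand is at most $1/(2\nu)$,
because
$2\nu\lambda(1-\lambda)^{2\nu}\leq\lambda\sum_{j=0}^{2\nu-1}(1-\lambda)^j\leq1$
for $0\leq\lambda\leq1$. Thus
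\[
h\leq\frac{k}{2\nu}\ \text{ on }K,\qquad
h\leq\frac{k}{2\nu}-c(1+c)^{2\nu}\ \text{ on }K'.
\]
For large $\nu$, the first bound gives \eqref{eq:point} on $K\setminus K'$.
The second gives it on $K'$, where $Q(a,0)$ is bounded. Fix such a $\nu$.

\smallskip
\emph{Step 2: completing the square.} For $u=(a,b)\in K$, put
\[
F_u(\w):=Q(\x,\zeta(a))-h(\w)I .
\]
Only finitely many matrix polynomials $F$ occur among the $F_u$. For each
of them, changing one variable at a time gives
$F(\w)-F(u)=2\sum_i(\w_i-u_i)D_i(\w,u)$, where the $D_i$ are symmetric and
polynomial in $(\w,u)$. As $K$ is compact, we get a constant $C$ and
matrices $D_{u,i}\in\SR[\w]^{t\times t}$ such that, for all $u\in K$,
\[
F_u(\w)=F_u(u)+2\sum_{i=1}^m(\w_i-u_i)D_{u,i},\qquad
\Big\|\sum_{i=1}^mD_{u,i}^2\Big\|\leq C .
\]
For any $\delta>0$, the equation can be rewritten as
\[
F_u(\w)=F_u(u)+\frac1\delta\sum_{i=1}^m\big(\delta D_{u,i}+(\w_i-u_i)I\big)^2
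-\delta\sum_{i=1}^mD_{u,i}^2-\frac{|\w-u|^2}{\delta}I .
\]
Here $F_u(u)\succeq\eps I$ by \eqref{eq:point}, the first sum is sos, and
Lemma~\ref{lem:ball} bounds the second sum. Hence
\begin{equation}\label{eq:local}
F_u(\w)\ \geT\ \Big(\eps-\delta C-\frac{|\w-u|^2}{\delta}\Big)I .
\end{equation}

\smallskip
\emph{Step 3: averaging.} Choose $N$ with $\eps':=\eps-(C+m)/\sqrt N>0$,
and let $\delta:=1/\sqrt N$. Multiply \eqref{eq:local} by
$\beta_u\in\cT_1$ and sum over $u=(a,b)\in\Gamma_N^m$. Since
$\sum_b\beta_b(\y)=1$, the identities \eqref{eq:bern} give
\[
\sum_{a\in\Gamma_N^n}\beta_a(\x)\,Q(\x,\zeta(a))-hI\ \geT\
\Big(\eps-\frac{C+m-|\w|^2}{\sqrt N}\Big)I\ \geT\ \eps'I .
\]
As $hI\in\QM_t(G)$ and $\cT_t\subseteq\QM_t(G)$, we conclude that
\begin{equation}\label{eq:avg}
\sum_{a\in\Gamma_N^n}\beta_a(\x)\,Q(\x,\zeta(a))\ \in\ \eps'I+\QM_t(G)
\ \subseteq\ \QM_t(G).
\end{equation}
Because $Q$ is linear in $\z$ and $\sum_a\beta_a=1$, the left-hand side is
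$Q(\x,p(\x))$ for
\begin{equation}\label{eq:p}
p(\x):=\sum_{a\in\Gamma_N^n}\beta_a(\x)\,\zeta(a),
\end{equation}
and the theorem is proved.
\end{proof}

For $s=0$, the theorem says that a matrix polynomial $Q_0(\x)$ which is
positive definite on $P_G$ lies in $\QM_t(G)$. If also $r=0$, this is the
theorem of Scherer and Hol. If moreover $t=1$ and $G$ is diagonal, it is
Putinar's theorem.

\subsection{The nonlinear case}

Now let $Q(\x,\z)=\sum_{|\alpha|\leq2d}\z^\alpha Q_\alpha(\x)$ with
$Q_\alpha\in\SR[\x]^{t\times t}$. Call $Q(x,\z)$ \emph{concave} in $\z$ if
$z\mapsto\xi^TQ(x,z)\xi$ is concave for every $\xi\in\R^t$. This holds if
$Q(x,\z)$ is sos-concave, that is, if the negative Hessians of these
functions are sos. So the next theorem contains \cite[Theorem 3.3]{KN},
whose proof likewise uses only concavity.

\begin{theorem}\label{thm:conc}
Let $G\in\SR[\x,\y]^{k\times k}$ be such that $\QM_t(G)$ is archimedean.
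Suppose that, for every $x\in P_G$, the matrix $Q(x,\z)$ is concave in $\z$
and is positive definite at some $z\in\R^s$. Then $Q(\x,p(\x))\in\QM_t(G)$
for some $p\in\R[\x]^s$. Consequently the polynomials
$p_\alpha:=p_1^{\alpha_1}\cdots p_s^{\alpha_s}$ satisfy
$\sum_\alpha p_\alpha Q_\alpha\in\QM_t(G)$, and the matrix
$M(p):=(p_{\alpha+\gamma})_{|\alpha|,|\gamma|\leq d}$ is sos.
\end{theorem}

\begin{proof}
The previous proof applies unchanged up to \eqref{eq:avg}. Define $p$ by
\eqref{eq:p}, and let $(x,y)\in S_G$. The numbers $\beta_a(x)$ are
nonnegative and sum to one. Jensen's inequality and \eqref{eq:avg},
evaluated at $(x,y)$, give
\[
Q(x,p(x))\ \succeq\ \sum_a\beta_a(x)\,Q(x,\zeta(a))\ \succeq\ \eps'I .
\]
So $Q(\x,p(\x))$ is positive definite on $P_G$, and it lies in $\QM_t(G)$
by the case $s=0$ of Theorem~\ref{thm:lin}. Finally, $M(p)=v^Tv$ for the
row vector $v=(p_\alpha)_{|\alpha|\leq d}$.
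\end{proof}

\subsection{Two examples}

The first example shows a discontinuous lift being averaged into a
polynomial one.

\begin{exm}
Let $n=s=1$, $r=0$, $G=1-\x^2$ and $Q=\diag(1+\z-\x,\ 1-\z+\x)$. Then
$Q(x,z)\succ0$ means $|z-x|<1$, which no constant $z$ achieves on all of
$P_G=[-1,1]$. Take $\zeta(x)=\frac12$ for $x\geq0$ and $\zeta(x)=-\frac12$
for $x<0$. Already $N=1$ works. Formula \eqref{eq:p} gives $p=\x/2$, and
\[
Q(\x,p(\x))=\frac{1+\x}{2}\diag\Big(\frac12,\frac32\Big)
+\frac{1-\x}{2}\diag\Big(\frac32,\frac12\Big)\in\cT_2=\QM_2(G).
\]
\end{exm}

The second example justifies the reading of ``archimedean'' in
Subsection~\ref{ssec:not}. Its constraints are those of Jacobi and Prestel
\cite[Example 4.6]{JP}.

\begin{exm}\label{ex:arch}
Let $n=2$, $r=s=0$ and
\[
G=\diag(g_1,g_2,g_3)=\diag\big(\x_1-\tfrac12,\ \x_2-\tfrac12,\
1-\x_1\x_2\big),\qquad Q=(5-\x_1^2)I_3 .
\]
The matrix $f=G$ lies in $\QM_3(G)$, the set $S_f\subseteq[\frac12,2]^2$ is
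compact, and $Q\succ0$ on it. Yet $Q\notin\QM_3(G)$. Otherwise
\[
5-\x_1^2=\sigma_0+\sigma_1g_1+\sigma_2g_2+\sigma_3g_3
\]
with sos polynomials $\sigma_i$. In the lexicographic order, the leading
term of a nonzero sos polynomial has even exponents and a positive
coefficient. So the four summands, when nonzero, have leading exponents
congruent to $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ modulo $2$. These are
distinct, so the leading term $-\x_1^2$ of the sum is the leading term of
one summand. By parity that summand is $\sigma_0$, which contradicts the
sign.
\end{exm}

\section{Application to Spectrahedrops}\label{sc:drop}

Let $A(\x,\y)$ and $B(\x,\z)$ be linear pencils, that is, symmetric matrix
polynomials of degree at most one, with $B$ of size $t$. In
\cite[Theorem 4.1]{KN} only $\QM_t(A)\cap\SR[\x]^{t\times t}$ is assumed to
be archimedean. This forces $P_A$ to be bounded, which is all we need. As
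in \cite{KN}, we use the following result of Klep and Schweighofer
\cite[Corollary 4.2.4]{KS13}: \emph{a polynomial of degree at most one that
is bounded below on $S_A$ by a positive constant belongs to $\QM_1(A)$.}
Taking linear polynomials as new generators follows \cite{GN,Kel}.

\begin{theorem}\label{thm:drop}
Suppose that $P_A$ is bounded and that, for some $\eps>0$, every $x\in P_A$
admits a $z$ with $B(x,z)\succeq\eps I$. Then $B(\x,p(\x))\in\QM_t(A)$ for
some $p\in\R[\x]^s$.
\end{theorem}

\begin{proof}
The set $W:=\{x:\exists z,\ B(x,z)\succ0\}$ is open. It contains the closed
convex set $\overline{P_A}$, because $B(x,z)-B(x',z)$ is independent of $z$
and tends to zero as $x'\to x$. Choose $\rho>0$ with $\rho\pm x_i\geq1$ on
$P_A$ for all $i$. For each point of the compact set
$[-\rho,\rho]^n\setminus W$, some polynomial in $\x$ of degree at most one
is negative at that point and at least $1$ on $P_A$. Finitely many such
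polynomials $l_1,\ldots,l_L$ serve all the points. Put
\[
G(\x):=\diag(\rho+\x_1,\ \rho-\x_1,\ \ldots,\ \rho+\x_n,\ \rho-\x_n,\
l_1,\ldots,l_L).
\]
Then $S_G\subseteq W$, and $\QM_t(G)\subseteq\QM_t(A)$ by the quoted
result. The module $\QM_t(G)$ is archimedean, since
\[
2\rho(\rho^2-\x_i^2)=(\rho+\x_i)^2(\rho-\x_i)+(\rho-\x_i)^2(\rho+\x_i).
\]
Now apply Theorem~\ref{thm:lin} to $G$ and $Q=B$, with $r=0$.
\end{proof}

\section{Conclusions and discussion}\label{sc:con}

The lifted matrix Positivstellensatz does not have to be built on the
classical one. Both follow by averaging the local certificates
\eqref{eq:local}, and the lifting variables cost only the choice of the map
$\zeta$.

\subsection{Scalar polynomials}

Apply Theorem~\ref{thm:conc} to $G=\diag(g_1,\ldots,g_k)$ and
$Q=\diag(q_1,\ldots,q_t)$, and read off the diagonal. This gives
$q_j(\x,p(\x))=\sigma_{0j}+\sum_i\sigma_{ij}g_i$ with sos polynomials
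$\sigma_{ij}$, as in \cite[Corollary 5.1]{KN}.

For a single scalar inequality ($t=1$), a certificate exists even without
concavity. Indeed, \eqref{eq:avg} was derived for an arbitrary polynomial
$Q$ that is strictly feasible over each point of $P_G$. A convex
combination of real numbers can be positive only if one of them is. So for
$t=1$, the relation \eqref{eq:avg} itself proves $P_G\subseteq P_Q$.

\subsection{A question on degrees}

The polynomials \eqref{eq:p} have degree at most $N$ in each variable, and
any $N>(C+m)^2/\eps^2$ is admissible. However, $C$ depends on the penalty
$h$ and may be very large. Without lifting variables, polynomial degree
bounds are known for matrices \cite{Hua}, and optimal bounds have been
announced for scalars \cite{TB}.

\begin{ques}
As the margin of strict feasibility tends to zero, what is the optimal
growth of the degrees of $p$ and of the $V_i$ in \eqref{eq:cert}?
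\end{ques}

\end{document}
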